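# EFFICIENT ESTIMATION OF COPULAS WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The efficiency of the empirical copula is known for smooth copulas, where it follows from the delta method. We determine the local minimax risk of copula estimation to first order, uniformly over all copulas. The observations are i.i.d. with continuous margins in a fixed dimension. The loss is an unbounded, continuous, nondecreasing function of an $L^p$ norm, $1\le p\le\infty$, of at most polynomial growth. The neighbourhoods are Hellinger balls of radius $n^{-1/2}\ll\delta_n\ll n^{-1/4}$. The local minimax risk equals the dispersion of the empirical copula about its best centre, and for each loss one rank-based estimator attains it.

The empirical copula is asymptotically minimax for these losses, but it need not be uniformly efficient. Along suitable sequences of bivariate copulas, its mean uniform error and its mean integrated squared error are almost twice the optimal ones. For integrated squared error, the empirical beta copula is uniformly efficient.

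## 1. Introduction

A cumulative distribution function (cdf.) $H$ on $\mathbb R^d$, $d\ge2$, with continuous margins $H^1,\dots,H^d$ factorizes as

$$H=C\circ\bar H,\qquad \bar H(x)=(H^1(x_1),\dots,H^d(x_d)),\tag{1.1}$$

for exactly one copula $C=C_H$ (Sklar, 1959). The standard nonparametric estimator of $C$ is the empirical copula $C_n$ of Deheuvels (1979). Fermanian, Radulović and Wegkamp (2002), henceforth FRW, proved that $\sqrt n(C_n-C)$ has a Gaussian limit $\mathbb G_C$ when $C$ has continuous partial derivatives. They found the same limit after smoothing with a small bandwidth, and pointed out that it can be lost at a kink of $C$. Segers (2012) relaxed their condition at the boundary. Bücher, Segers and Volgushev (2014) obtained convergence in weaker metrics when the derivatives are continuous almost everywhere.

These results describe particular estimators. They do not say how well a copula can be estimated, nor whether the trouble at non-smooth copulas belongs to the estimator or to the problem. For cdf.'s, optimality was settled by Dvoretzky, Kiefer and Wolfowitz (1956), Kiefer and Wolfowitz (1959) and Millar (1979). At a smooth copula, $C_n$ inherits efficiency from the empirical cdf. (Van der Vaart, 1991a). Without differentiability, regular estimators generally fail to exist (Van der Vaart, 1991b; Hirano and Porter, 2012). Song (2014) and Fang (2014) give local minimax results for a known non-differentiable transformation of a regular parameter. In our problem, the non-differentiable transformation is the unknown copula itself.

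We show that an exact first-order theory exists nevertheless. For integrated squared error it reads

$$\text{local minimax risk at }C\;=\;\int\operatorname{Var}C_n(u)\,du+o(1/n),\quad\text{uniformly over all copulas.}$$

So the variance of the empirical copula is unavoidable, while its squared bias, which can be of the same order, is entirely avoidable.

The reason is a symmetry. A small change in $H$ adds a slowly varying function to the copula and slides its graph along the axes. Sliding is not a differentiable operation, but it almost preserves every $L^p$ norm. The local problem thus behaves like the location problem of Pitman (1939), however rough $C$ may be.

Throughout, the observations are i.i.d., the margins are continuous and $d$ is fixed.

Section 2 establishes the efficiency bound for all $L^p$ norms, including the uniform norm, and constructs an estimator that attains it.

Section 3 proves the copula analogue of the Dvoretzky–Kiefer–Wolfowitz minimax theorem and identifies the minimax constant. It also shows that $C_n$ can miss the local bound by a factor close to two. This happens for copulas with structure at the scale $n^{-1/2}$. At each fixed copula, the loss of efficiency vanishes in the limit.

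Section 4 treats kernel smoothing with bandwidths of order at most $n^{-1/2}$, under integrated squared error. Uniform efficiency holds precisely when the limiting kernel has Gaussian margins with variances $u_j(1-u_j)/n$. This is the case for the empirical beta copula.

The Appendix shows that the choice of loss matters: for squared error at a single point, $C_n$ need not be asymptotically minimax.

## 2. The efficiency bound

Let $I=[0,1]^d$, and let $\mathcal C$ be the set of copulas, which is compact for the uniform norm. We write $|v|$ for the maximum norm of a vector, and identify a cdf. with its probability measure. Viewed as a cdf. on $\mathbb R^d$, a copula is 1-Lipschitz in each coordinate, and its value at any point is its value at the nearest point of $I$. For a function $z$ on $I$, put

$$z^j(t)=z(1,\dots,1,t,1,\dots,1),\qquad \bar z(u)=(z^1(u_1),\dots,z^d(u_d)),$$

with $t$ in position $j$, and let $\omega(z,t)=\sup_{|u-u'|\le t}|z(u)-z(u')|$.

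Let $H_n$ be the empirical cdf. of the sample $X_1,\dots,X_n$, and let $R_{ij}$ be the rank of $X_{ij}$ in coordinate $j$. We use the version of $C_n$ that spreads mass $1/n$ uniformly over each cube $\prod_j((R_{ij}-1)/n,R_{ij}/n]$. It is a copula, it satisfies $H_n=C_n\circ\bar H_n$, and it is within $d/n$ of the version in FRW. Put $Z_n=\sqrt n(C_n-C)$, where $C$ is the copula of the observations.

Fix $1\le p\le\infty$, and let $\|\cdot\|_p$ be the norm of $L^p(I)$ for Lebesgue measure. Fix a continuous, nondecreasing, unbounded function $\ell:[0,\infty)\to[0,\infty)$ of at most polynomial growth. An estimator $T$ is any jointly measurable real function of the sample and of $u\in I$. Its risk is

$$\mathcal R_n(T,H)=\mathbb E_H\,\ell\big(\sqrt n\|T-C_H\|_p\big).$$

Fix radii $\delta_n$ with $n^{1/2}\delta_n\to\infty$ and $n^{1/4}\delta_n\to0$. Let $B_n(H)$ consist of the cdf.'s $H'$ with continuous margins such that $\int(\sqrt{dH'}-\sqrt{dH})^2\le\delta_n^2$. The *local minimax risk* is

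$$\mathcal M_n(H)=\inf_T\sup_{H'\in B_n(H)}\mathcal R_n(T,H').$$

The estimators in this infimum may depend on $H$. Finally, we define the *dispersion* of a random function $Y$, and that of the empirical copula, by

$$\operatorname{disp}(Y)=\inf_b\mathbb E\,\ell(\|Y-b\|_p),\qquad \rho_n(C)=\operatorname{disp}(Z_n),$$

where $b$ ranges over nonrandom Borel functions. For $p=2$ and $\ell(x)=x^2$, we have $\rho_n(C)=n\int\operatorname{Var}C_n(u)\,du$.

Let $\mathcal L$ be the compact convex set of functions $I\to[0,1]$ that are 1-Lipschitz in each coordinate.

**Lemma 1.** *For every $n$ and $C$, there is $D_n[C]\in\mathcal L$ such that $\rho_n(C)=\mathbb E_C\,\ell(\sqrt n\|C_n-D_n[C]\|_p)$.*

*Proof.* The empirical copula takes finitely many values $f_1,\dots,f_N\in\mathcal L$. By compactness, it suffices to find, for each $D\in L^p$, some $D'\in\mathcal L$ with $\|f_i-D'\|_p\le r_i:=\|f_i-D\|_p$ for all $i$. If $p=\infty$, take $D'=\max\{0,\max_i(f_i-r_i)\}$.

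Let $p<\infty$. The set of vectors that dominate $(\|f_i-D'\|_p^p)_i$ for some $D'\in\mathcal L$ is closed and convex. If it does not contain $(r_i^p)_i$, separation gives weights $\lambda_i\ge0$ with

$$\sum_i\lambda_i\|f_i-D\|_p^p<\min_{D'\in\mathcal L}\sum_i\lambda_i\|f_i-D'\|_p^p.$$

The smallest minimizer $\mu(y)$ of $t\mapsto\sum_i\lambda_i|y_i-t|^p$ is nondecreasing in $y$ and commutes with the addition of constants. It is therefore 1-Lipschitz for the maximum norm, and $\mu(f_1,\dots,f_N)\in\mathcal L$. This contradicts the display. $\square$

We now define the estimator. Let $m=\lceil n^{3/4}\rceil$, let $C_m$ be the empirical copula of the first $m$ observations, and put

$$\widehat C_n=C_n+(D_n[C_m]-C_m)\circ\sigma,\qquad \sigma(u)=\Big(\frac1m\#\{i\le m:R_{ij}\le nu_j\}\Big)_{j\le d}.\tag{2.1}$$

The pilot $C_m$ is used to learn the offset between an empirical copula and its best centre. The map $\sigma$ aligns this offset with the full sample. Note that the offset is added, whereas a bias correction would subtract it.

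**Theorem 2.** *As $n\to\infty$, uniformly over all cdf.'s $H$ on $\mathbb R^d$ with continuous margins,*

$$\mathcal M_n(H)=\rho_n(C_H)+o(1)\qquad\text{and}\qquad\sup_{H'\in B_n(H)}\big|\mathcal R_n(\widehat C_n,H')-\rho_n(C_H)\big|=o(1).$$

We call an estimator sequence *uniformly efficient* if its risk is at most $\rho_n(C_H)+o(1)$, uniformly in $H$. Thus $\widehat C_n$ is uniformly efficient, and no estimator does better on a whole ball $B_n(H)$, even with knowledge of $H$.

The proof needs three lemmas. For a copula $C$, a vector $v$ and a bounded function $z$, put

$$\Delta_nC(u,v)=\sqrt n\{C(u+v/\sqrt n)-C(u)\},\qquad \Lambda_n(C,z)(u)=z(u)+\Delta_nC(u,-\bar z(u)).$$

The map $\Lambda_n(C,\cdot)$ takes the place of the Hadamard derivative. It is not linear, but it vanishes at zero and

$$\|\Lambda_n(C,z)-\Lambda_n(C,z')\|_\infty\le(d+1)\|z-z'\|_\infty.\tag{2.2}$$

For $\eta<1$, an *$\eta$-rescaling* is a map $\tau(u)=(\tau^1(u_1),\dots,\tau^d(u_d))$ whose components are Lipschitz bijections of $[0,1]$ with slopes in $[1-\eta,1+\eta]$. It moves points by at most $\eta$, and for every Borel function $f$,

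$$(1+\eta)^{-d}\|f\|_p\le\|f\circ\tau\|_p\le(1-\eta)^{-d}\|f\|_p.\tag{2.3}$$

For a cdf. $K$ on $(0,1]^d$, we measure the roughness of $K-C$ by

$$\varepsilon(K)=\sqrt n\,\omega(K-C,n^{-1/2}).$$

**Lemma 3.** *Let $C$ and $C'$ be copulas, let $K$ be a cdf. on $(0,1]^d$ with $K=C'\circ\bar K$, and let $\varepsilon=\varepsilon(K)$.*

(i) *We have $\sqrt n(C'-C)\circ\bar K=-\Lambda_n(C,-\sqrt n(K-C))$.*

(ii) *If $L$ is a cdf. on $(0,1]^d$ and $z=\sqrt n(K-L)$, then*

$$\|\sqrt n(C'\circ\bar L-L)-\Lambda_n(C,z)\|_\infty\le(d+1)(1+\|z\|_\infty)\varepsilon.$$

(iii) *If $\varepsilon<1/2$, there is a $2\varepsilon$-rescaling $\tau_K$ with $|\tau_K-\bar K|\le\varepsilon/\sqrt n$ such that, for all $x\in I$ and $v\in\mathbb R^d$,*

$$|\Delta_nC'(\tau_K(x),v)-\Delta_nC(x,v)|\le(3d+1)(1+|v|)\varepsilon.$$

*Moreover, $\|C'-C\|_\infty\le(d+1)\|K-C\|_\infty\le2(d+1)\varepsilon$.*

*Proof.* Part (i) follows from the definitions and $C'\circ\bar K=K$. For the rest, we first show that

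$$|\Delta_nC'(\bar K(x),v)-\Delta_nC(x,v)|\le(d+1)(1+|v|)\varepsilon.\tag{2.4}$$

Let $y=x+v/\sqrt n$, let $y'$ be the nearest point of $I$, and let $g(u)=\bar K(u)-u$. The components of $g$ are the margins of $K-C$, and they vanish at 0 and 1. Between $x$ and $y'$, both $g$ and $K-C$ change by at most $\eta=(1+|v|)\varepsilon/\sqrt n$. Now $\bar K(x)+v/\sqrt n=y+g(x)$, and the point of $I$ nearest to $y+g(y')$ is $\bar K(y')$. Hence

$$|C'(\bar K(x)+v/\sqrt n)-K(y')|\le d\eta.$$

Since $C'(\bar K(x))=K(x)$ and $C(y)=C(y')$, (2.4) follows. Taking $v=-\bar z(x)$ gives (ii).

For (iii), let $N=\lceil\sqrt n\rceil$, and let $\tau_K^j$ interpolate $K^j$ linearly at the points $i/N$. Its slopes differ from 1 by at most $N\varepsilon/\sqrt n\le2\varepsilon$, and it is within $\varepsilon/\sqrt n$ of $K^j$. Replacing $\bar K$ by $\tau_K$ in (2.4) costs at most $2d\varepsilon$. Finally, $C'-C=(C'-C'\circ\bar K)+(K-C)$, and $K-C$ vanishes at the origin, so that $\|K-C\|_\infty\le N\varepsilon/\sqrt n$. $\square$

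**Lemma 4.** *Let $Y_n$ and $Y_n'$ be random functions whose uniform norms have moments of each order bounded in $n$. Let $\tau_n$ be nonrandom $o(1)$-rescalings with $\|Y_n'\circ\tau_n-Y_n\|_p\to0$ in probability. Then, uniformly for $b$ in bounded subsets of $L^p$,*

$$\mathbb E\,\ell(\|Y_n'-b\|_p)-\mathbb E\,\ell(\|Y_n-b\circ\tau_n\|_p)\to0.$$

*Moreover, $\operatorname{disp}(Y_n')-\operatorname{disp}(Y_n)\to0$.*

*Proof.* By (2.3), the two norms differ by $o_P(1)$, uniformly in $b$. Continuity of $\ell$ and uniform integrability give the first claim. Next, choose $A$ with $\mathbb P(\|Y_n\|_p\le A)\ge1/2$ for all $n$. If $b$ does at least as well as $0$, then

$$\ell((\|b\|_p-A)_+)\le2\,\mathbb E\,\ell(\|Y_n\|_p).$$

As $\ell$ is unbounded, only a fixed bounded set of functions $b$ matters in $\operatorname{disp}(Y_n)$, and likewise for $Y_n'$. Since $b\mapsto b\circ\tau_n$ is a bijection satisfying (2.3), the second claim follows. $\square$

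The risk of a rank-based estimator depends only on the copula (FRW, Lemma 3). In studying it we take $H=C$ and put $\alpha_k=\sqrt k(H_k-C)$. By compactness, a statement that is uniform in $C$ can be checked along subsequences on which $C$ depends on $n$ and converges to a copula $C^\circ$. We then write $C\to C^\circ$ and suppress the subsequence.

Let $\mathbb B_C$ be the centred Gaussian process with covariance $C(u\wedge u')-C(u)C(u')$, and put $\mathbb B=\mathbb B_{C^\circ}$. Its paths lie in the space $\mathbb C_0$ of continuous functions $z$ with $z^j(0)=z^j(1)=0$. We use three facts, in which $\kappa$ depends only on $d$.

**(E1)** If $C\to C^\circ$ and $k=k(n)\to\infty$, then $\alpha_k$ and $\mathbb B_C$ converge weakly to $\mathbb B$ in $\ell^\infty(I)$. This is the uniform Donsker property of orthants (Van der Vaart and Wellner, 1996, Section 2.8).

**(E2)** $\mathbb P(\|\alpha_k\|_\infty>t)\le\kappa e^{-t^2}$ (Kiefer, 1961), and the same holds for $\mathbb B_C$.

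**(E3)** For $k\in\{m,n\}$, $\ \mathbb P(\varepsilon(H_k)>n^{-1/10})\le\kappa n^{2d}\exp(-n^{1/20}/\kappa)$.

To obtain (E3), apply Bernstein's inequality to the increments of $H_k-C$ between points of the grid of mesh $1/n$ that are at most $3n^{-1/2}$ apart. Each summand has variance at most $3dn^{-1/2}$, and the deviation to be excluded is of order $n^{-3/5}$. By monotonicity, passing from the grid to $I$ costs at most $2d/n$.

**Lemma 5.** *Let $C\to C^\circ$, and put $\phi_n(b)=\mathbb E\,\ell(\|\Lambda_n(C,\mathbb B)-b\|_p)$. The following hold uniformly for $b$ in bounded subsets of $L^p$.*

(i) *If $k\to\infty$, then $\mathbb E\,\ell(\|\Lambda_n(C,\pm\alpha_k)-b\|_p)=\phi_n(b)+o(1)$.*

(ii) *$\mathbb E_C\,\ell(\|Z_n-b\|_p)=\phi_n(b)+o(1)$, and $\rho_n(C)=\operatorname{disp}\Lambda_n(C,\mathbb B)+o(1)$.*

(iii) *If $K=C'\circ\bar K$ is nonrandom and $\varepsilon(K)\to0$, then*

$$\mathbb E_{C'}\,\ell(\|Z_n-b\|_p)=\phi_n(b\circ\tau_K)+o(1),\qquad\rho_n(C')=\rho_n(C)+o(1).$$

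*Proof.* By (2.2), the maps $z\mapsto\|\Lambda_n(C,z)-b\|_p$ are equi-Lipschitz. So (i) follows from (E1), (E2) and the symmetry of $\mathbb B$.

Apply Lemma 3 with $K=H_n$ and $L=C$. It gives $\|Z_n\|_\infty\le(d+1)\|\alpha_n\|_\infty$ and, with (E3),

$$\|Z_n-\Lambda_n(C,\alpha_n)\|_\infty=o_P(1).\tag{2.5}$$

Now (ii) follows from (i) and Lemma 4.

In (iii) we have $C'\to C^\circ$, so (ii) applies to $C'$ with the same $\mathbb B$. By Lemma 3(iii),

$$\|\Lambda_n(C',\mathbb B)\circ\tau_K-\Lambda_n(C,\mathbb B)\|_\infty\le(3d+1)(1+\|\mathbb B\|_\infty)\varepsilon(K)+(d+1)\,\omega(\mathbb B,2\varepsilon(K))\to0.$$

Lemma 4 completes the proof. $\square$

*Proof of Theorem 2.* We proceed in three steps.

*Step 1: $\rho_n$ is almost constant on $B_n(H)$.* Let $H'\in B_n(H)$, $G=(H+H')/2$ and $C=C_G$. Let $K$ be the cdf. of $\bar G(X)$ when $X\sim H$. Since $\{G^j(X_j)\le t\}$ has the form $\{X_j\le x\}$, we have $K=C_H\circ\bar K$. Also $dK\le2\,dC$, and the Hellinger distance from $K$ to $C$ is at most $\delta_n$. By the Cauchy–Schwarz inequality,

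$$\int_A|dK-dC|\le(1+\sqrt2)\,\delta_n\sqrt{C(A)}.$$

If $|u-u'|\le n^{-1/2}$, the symmetric difference of $[0,u]$ and $[0,u']$ has $C$-measure at most $dn^{-1/2}$. Hence $\varepsilon(K)=O(n^{1/4}\delta_n)\to0$, and Lemma 5(iii) gives $\rho_n(C_H)=\rho_n(C_G)+o(1)$. The same holds for $H'$.

*Step 2: $\mathcal R_n(\widehat C_n,C)=\rho_n(C)+o(1)$.* Let $C\to C^\circ$ and $b=\sqrt n(D_n[C_m]-C_m)$. This function is $2\sqrt n$-Lipschitz in each coordinate. By the proof of Lemma 4, it lies in a fixed bounded subset of $L^p$.

Let $\alpha'$ be the empirical process of the last $n-m$ observations. Consider the event on which $\varepsilon(H_m)$ and $\varepsilon(H_n)$ are at most $n^{-1/10}$, while $\|\alpha_m\|_\infty$ and $\|\alpha'\|_\infty$ are at most $\log n$. Its complement has probability $O(n^{-r})$ for every $r$. The loss never exceeds $\ell(2\sqrt n)$, so the complement is negligible. On the event, $\|\alpha_n-\alpha'\|_\infty=o(1)$.

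Put $t=2\varepsilon(H_n)/\sqrt n$. For large $n$, the slopes of $\tau_{H_n}$ are at least $1/2$, so that

$$H_n^j(x-t)\le\tau^j_{H_n}(x)\le H_n^j(x+t).$$

Since $\sigma\circ\bar H_n=\bar H_m$, the $j$-th component of $\sigma\circ\tau_{H_n}$ lies between $H_m^j(x-t)$ and $H_m^j(x+t)$. Therefore $\sigma\circ\tau_{H_n}=\tau_{H_m}+o(n^{-1/2})$. Together with Lemma 3(i), this gives, uniformly on $I$,

$$\sqrt n(\widehat C_n-C)\circ\tau_{H_n}=-\Lambda_n(C,-\alpha')+b\circ\tau_{H_m}+o(1).$$

By (2.3) and uniform integrability,

$$\mathcal R_n(\widehat C_n,C)=\mathbb E\Big[\mathbb I_{\{\varepsilon(H_m)\le n^{-1/10}\}}\,\ell\big(\|\Lambda_n(C,-\alpha')-b\circ\tau_{H_m}\|_p\big)\Big]+o(1).$$

Condition on the first $m$ observations, which are independent of $\alpha'$. Uniformly on $\{\varepsilon(H_m)\le n^{-1/10}\}$, Lemma 5(i) and (iii) show that the conditional expectation is

$$\phi_n(b\circ\tau_{H_m})+o(1)=\mathbb E_{C_m}\ell(\|Z_n-b\|_p)+o(1)=\rho_n(C_m)+o(1)=\rho_n(C)+o(1).$$

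Steps 1 and 2 prove the second assertion of the theorem, and the upper bound on $\mathcal M_n$.

*Step 3: the lower bound.* We use the Bayes argument of Hájek (1972) and Le Cam (1986). We may take $H=C$. Indeed, if $K\in B_n(C_H)$ is absolutely continuous with respect to $C_H$, the quantile transformations of $H$ turn a sample from $K$ into a sample from $K\circ\bar H$. This cdf. lies in $B_n(H)$ and has the same copula as $K$.

Let $C\to C^\circ$. Choose continuous functions $h_1,h_2,\dots$ that form an orthonormal basis of the centred functions in $L^2(C^\circ)$. Fix $q$, let $h=(h_1,\dots,h_q)^\top$, and put

$$\tilde h=h-\int h\,dC,\qquad w(u)=\int_{[0,u]}\tilde h\,dC,\qquad w^\circ(u)=\int_{[0,u]}h\,dC^\circ.$$

The functions $w$ are equi-Lipschitz and converge uniformly to $w^\circ$. Fix $0<a<a'$. For $|\theta|\le a'$ and large $n$,

$$K_\theta=C+n^{-1/2}\theta^\top w$$

is a cdf. in $B_n(C)$, with $\varepsilon(K_\theta)=O(n^{-1/2})$. Denote its copula by $\Gamma_\theta$. Under $C$, the vector $S_n=n^{-1/2}\sum_i\tilde h(X_i)$ is asymptotically standard normal. A Taylor expansion shows that the likelihood ratio of the sample is

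$$\mathrm{LR}_\theta=\exp\{\theta^\top S_n-\theta^\top\theta/2+o_P(1)\},\quad\text{uniformly in }|\theta|\le a'.$$

For any estimator $T$,

$$\sup_{|\theta|\le a'}\mathcal R_n(T,K_\theta)\ge(2a')^{-q}\,\mathbb E_C\int_{|\theta|\le a'}\ell(\sqrt n\|T-\Gamma_\theta\|_p)\,\mathrm{LR}_\theta\,d\theta.$$

Keep only the event $|S_n|\le a'-a$ and the values $\theta=S_n+t$ with $|t|\le a$. There the exponent is $(S_n^\top S_n-t^\top t)/2+o_P(1)$.

Let $\xi$ be standard normal in $\mathbb R^q$, and let $\xi'$ have the law of $\xi$ given $|\xi|\le a$. Once the data are given, $T$ is a fixed function. So the inner integral is at least

$$e^{o_P(1)}(2\pi)^{q/2}e^{S_n^\top S_n/2}\,\mathbb P(|\xi|\le a)\,J_n,\qquad J_n=\inf_{|s|\le a'-a}\operatorname{disp}\big(\sqrt n(\Gamma_{s+\xi'}-\Gamma_s)\big),$$

where the $o_P(1)$ term does not depend on $T$. Taking expectations yields

$$\mathcal M_n(C)\ge\big\{(1-a/a')^q\,\mathbb P(|\xi|\le a)-o(1)\big\}J_n.\tag{2.6}$$

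Lemma 3(ii), with $K=K_{s+t}$ and $L=K_s$, gives

$$\sqrt n(\Gamma_{s+t}-\Gamma_s)\circ\tau_{K_s}=\Lambda_n(C,t^\top w^\circ)+o(1),$$

uniformly on $I$ and in $s$ and $t$. By Lemma 4, $J_n=\operatorname{disp}\Lambda_n(C,\xi'^\top w^\circ)+o(1)$.

By the theorem of Itô and Nisio (1968), the Gaussian series $\xi^\top w^\circ$ converges uniformly, almost surely, to a copy of $\mathbb B$ as $q\to\infty$. By Jensen's inequality, the moments of its norm are bounded by those of $\|\mathbb B\|_\infty$. We may also couple $\xi'$ to equal $\xi$ when $|\xi|\le a$. So (2.2) and Lemma 4 show that

$$\operatorname{disp}\Lambda_n(C,\xi'^\top w^\circ)-\operatorname{disp}\Lambda_n(C,\mathbb B)\to0$$

as $a\to\infty$ and then $q\to\infty$, uniformly in $n$. In (2.6), let $n$, $a'$, $a$ and $q$ tend to infinity in this order. Since $\rho_n$ is uniformly bounded, Lemma 5(ii) gives $\liminf\{\mathcal M_n(C)-\rho_n(C)\}\ge0$. $\square$

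## 3. Optimality of the empirical copula

Every copula is differentiable almost everywhere, by Rademacher's theorem. We may therefore define, almost everywhere on $I$,

$$\dot\Lambda(C,z)=z-\nabla C^\top\bar z,\qquad\mathbb G_C=\dot\Lambda(C,\mathbb B_C),$$

and put $\rho(C)=\mathbb E\,\ell(\|\mathbb G_C\|_p)$. For smooth $C$, the process $\mathbb G_C$ is the limit in FRW. The map $\dot\Lambda(C,\cdot)$ also satisfies (2.2).

**Lemma 6.** *For $z,z'\in\mathbb C_0$, uniformly in $C$,*

$$\|\Lambda_n(C,z)-\Lambda_n(C,z')\|_p=\|\Lambda_n(C,z-z')\|_p+o(1),\tag{3.1}$$

$$\|\Lambda_n(C,z)\|_p\le\|\dot\Lambda(C,z)\|_p+o(1).\tag{3.2}$$

*Proof.* By (2.2) and approximation, we may take $z$ and $z'$ Lipschitz. Then $\tau(u)=u-\bar z'(u)/\sqrt n$ is an $o(1)$-rescaling, and

$$\Lambda_n(C,z)-\Lambda_n(C,z')=\Lambda_n(C,z-z')\circ\tau+o(1).$$

This proves (3.1).

Next let $\tau_t(u)=u-t\bar z(u)/\sqrt n$. By Fubini's theorem, for almost every $u$, the copula is differentiable at $\tau_t(u)$ for almost every $t$. Hence, almost everywhere,

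$$\Lambda_n(C,z)=\int_0^1\{z-(\nabla C\circ\tau_t)^\top\bar z\}\,dt=\int_0^1\dot\Lambda(C,z)\circ\tau_t\,dt+o(1).$$

Minkowski's inequality and (2.3) give (3.2). $\square$

The function $\rho$ is in general not continuous, and the minimax risk is governed by its upper envelope. This is obtained by replacing each partial derivative with a Bernoulli variable of the same mean. For $e\in\{0,1\}^d$, put $\pi_e=\prod_j(\partial_jC)^{e_j}(1-\partial_jC)^{1-e_j}$. Define

$$N_p(C,z)=\Big(\int_I\sum_e\pi_e\,|z-e^\top\bar z|^p\Big)^{1/p}\ \ (p<\infty),\qquad N_\infty(C,z)=\max_e\|z-e^\top\bar z\|_\infty,$$

and $\rho^\sharp(C)=\mathbb E\,\ell(N_p(C,\mathbb B_C))$.

**Lemma 7.** *The function $\rho^\sharp$ is continuous, and $\sup_{\mathcal O}\rho=\sup_{\mathcal O}\rho^\sharp$ for every nonempty open subset $\mathcal O$ of $\mathcal C$.*

*Proof.* Since $\nabla C=\sum_e\pi_ee$, convexity gives $\rho\le\rho^\sharp$.

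Let $U_1,\dots,U_d$ be independent vectors with cdf. $C$. Put $V=(U_{11},\dots,U_{dd})$ and $E_j=\mathbb I\{U_{ji}\le U_{ii}\text{ for all }i\ne j\}$. Then $V$ is uniform on $I$, and given $V$ the $E_j$ are independent with means $\partial_jC(V)$. So for $p<\infty$,

$$N_p(C,z)^p=\mathbb E|z(V)-E^\top\bar z(V)|^p.$$

As ties have probability zero, this is continuous in $C$ for continuous $z$. For every $p$, the maps $N_p(C,\cdot)$ are equi-Lipschitz. Now (E1) and (E2) give the continuity of $\rho^\sharp$.

Take a possible value of an empirical copula, and spread the mass of each cube uniformly along its main diagonal. The resulting copulas, which are shuffles of Min (Mikusiński, Sherwood and Taylor, 1992), are dense in $\mathcal C$ because $C_n$ is consistent. Their partial derivatives are 0 or 1 almost everywhere. So $\rho=\rho^\sharp$ on a dense set when $p<\infty$, which settles that case.

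For $p=\infty$, it follows that $\sup_{\mathcal O}\rho\ge\mathbb E\,\ell(N_r(C,\mathbb B_C))$ for all $C\in\mathcal O$ and finite $r$. If every $\pi_e$ is positive almost everywhere, then $N_r\uparrow N_\infty$. Such copulas are dense, as one sees by mixing with the independence copula $\Pi$. $\square$

**Theorem 8.** (i) *For every fixed $H$ with continuous margins, both $\mathcal R_n(C_n,H)$ and $\mathcal M_n(H)$ converge to $\rho(C_H)$.*

(ii) *For every nonempty open $\mathcal O\subseteq\mathcal C$, and in particular for $\mathcal O=\mathcal C$,*

$$\lim_{n\to\infty}\inf_T\sup_{H:\,C_H\in\mathcal O}\mathcal R_n(T,H)=\lim_{n\to\infty}\sup_{H:\,C_H\in\mathcal O}\mathcal R_n(C_n,H)=\sup_{C\in\mathcal O}\rho^\sharp(C).$$

*Proof.* Let $C\to C^\circ$. By Lemma 5(ii) and (3.2), $\mathcal R_n(C_n,C)\le\mathbb E\,\ell(\|\dot\Lambda(C,\mathbb B)\|_p)+o(1)$. By (E1), we may replace $\mathbb B$ with $\mathbb B_C$. Thus, uniformly in $C$,

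$$\rho_n(C)\le\mathcal R_n(C_n,C)\le\rho(C)+o(1).\tag{3.3}$$

Now fix $C$. For $p<\infty$, $\Lambda_n(C,\mathbb B_C)\to\mathbb G_C$ in $L^p$ by dominated convergence, so $\rho_n(C)\to\operatorname{disp}(\mathbb G_C)$. By the inequality of Anderson (1955), shifting a centred Gaussian element makes its norm stochastically larger. Hence $\operatorname{disp}(\mathbb G_C)=\rho(C)$. For $p=\infty$, use $\|\cdot\|_\infty\ge\|\cdot\|_r$ and let $r\to\infty$ to get $\liminf\rho_n(C)\ge\rho(C)$. With (3.3) and Theorem 2, this proves (i).

If $C\in\mathcal O$, all members of $B_n(C)$ eventually have their copulas in $\mathcal O$, since these are within $(d+1)\delta_n$ of $C$. By (i), the minimax risk is asymptotically at least $\sup_{\mathcal O}\rho$. The matching upper bound is (3.3), and Lemma 7 identifies the constant. $\square$

**Remark:** Let $d=2$. Then $N_\infty(C,\mathbb B_C)$ is the supremum of the $C$-Brownian bridge, in absolute value, over quadrants of all four orientations, as in the test of Peacock (1983). For integrated squared error,

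$$\rho^\sharp(C)=\rho(C)+\sum_j\int_I\partial_jC\,(1-\partial_jC)\,u_j(1-u_j)\,du.$$

In particular, $\rho(\Pi)=1/36$ and $\rho^\sharp(\Pi)=1/12$. The minimax risk on a small fixed neighbourhood of independence is thus about three times the risk predicted by $\mathbb G_\Pi$.

Theorem 8 does not make $C_n$ uniformly efficient. The next result measures the gap.

**Theorem 9.** (i) *If $p=2$ and $\ell(x)=x^2$, then $\mathcal R_n(C_n,C)\le2\rho_n(C)+o(1)$, uniformly in $C$.*

(ii) *Let $d=2$, and let either $p=2$ and $\ell(x)=x^2$, or $p=\infty$ and $\ell(x)=x$. For every $\eta>0$ there are copulas $C^{(n)}$, with densities bounded uniformly in $n$, such that*

$$\liminf_n\mathcal R_n(C_n,C^{(n)})>0\qquad\text{and}\qquad\limsup_n\frac{\mathcal R_n(\widehat C_n,C^{(n)})}{\mathcal R_n(C_n,C^{(n)})}\le\frac12+\eta.$$

*Proof.* (i) Let $C\to C^\circ$, write $\Lambda=\Lambda_n(C,\cdot)$, and let $W_1,\dots,W_4$ be independent copies of $\mathbb B/\sqrt2$. For independent $Y$ and $Y'$,

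$$\mathbb E\|Y-Y'\|_2^2\ge\operatorname{disp}(Y)+\operatorname{disp}(Y'),$$

with equality when they have the same law. By (3.1),

$$2\operatorname{disp}\Lambda(\mathbb B)=\mathbb E\|\Lambda(\sqrt2\,\mathbb B)\|_2^2+o(1)=\mathbb E\|\Lambda(W_1+W_3-W_4)-\Lambda(W_2)\|_2^2+o(1).$$

Given $W_3-W_4=z$, the last expectation is at least $\operatorname{disp}\Lambda(W_1+z)+\operatorname{disp}\Lambda(W_2)$. By (3.1) again, each of these terms is $\frac12\mathbb E\|\Lambda(W_1-W_2)\|_2^2+o(1)$. Since $W_1-W_2$ has the law of $\mathbb B$, dominated convergence and Lemma 5(ii) give the claim.

(ii) For an integer $k\ge5$, let $C^\circ$ be the diagonal band copula with density

$$\tfrac k2\big(\mathbb I_{\{|u_1-u_2|\le1/k\}}+\mathbb I_{\{u_1+u_2\le1/k\}}+\mathbb I_{\{u_1+u_2\ge2-1/k\}}\big).$$

Outside the band $|u_1-u_2|\le1/k$, we have $\mathbb G_{C^\circ}=0$. Inside it, and at distance more than $2/k$ from $(0,0)$ and $(1,1)$, the two partial derivatives add up to one. There $\mathbb G_{C^\circ}(u)$ is a convex combination of the variables $\mathbb B(u)-\mathbb B^j(u_j)$, whose variances are at most $2/k$. Consequently,

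$$\mathbb E\|\mathbb G_{C^\circ}\|_2^2=O(k^{-2}),\qquad\mathbb E\|\mathbb G_{C^\circ}\|_\infty\to0\quad(k\to\infty).\tag{3.4}$$

For the second statement, note that by (E1), $\mathbb B$ converges weakly to $B(u_1\wedge u_2)$, where $B$ is a standard Brownian bridge. This limit is continuous and vanishes at the two corners.

On the square $[i/k,(i+1)/k]^2$, $0\le i<k$, put $g(u)=s(1-s)/2$ with $s=ku_2-i$. Put $g=0$ elsewhere. Fix $\lambda>0$, let $k_n$ be multiples of $k$ with $2\pi k_n/\sqrt n\to\lambda$, and set

$$C^{(n)}=C^\circ+P_n,\qquad P_n(u)=g(u)\,\frac{\sin(2\pi k_nu_1)}{2\pi k_n}.$$

The function $P_n$ vanishes on the boundary of each square, and its mixed derivative is at most $k/2$ in absolute value. So $C^{(n)}$ is a copula with density at most $3k/2$, and $C^{(n)}\to C^\circ$. For almost every $u$ and all $v$,

$$\Delta_nC^{(n)}(u,v)=\nabla C^\circ(u)^\top v+\frac{g(u)}\lambda\{\sin(2\pi k_nu_1+\lambda v_1)-\sin(2\pi k_nu_1)\}+o(1).\tag{3.5}$$

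Consider squared error first, and note that $\int g^2\,du_2=1/(120k)$. Lemma 5(ii), (3.5) and the Riemann–Lebesgue lemma give

$$\mathcal R_n(C_n,C^{(n)})\to\rho(C^\circ)+\frac1{120k\lambda^2}\int_0^1\big(1-e^{-\lambda^2t(1-t)/2}\big)dt,$$

$$\rho_n(C^{(n)})\to\rho(C^\circ)+\frac1{240k\lambda^2}\int_0^1\big(1-e^{-\lambda^2t(1-t)}\big)dt.$$

By (3.4), the ratio of the second limit to the first tends to $1/2$ as $k\to\infty$ and then $\lambda\to\infty$.

For the uniform norm, write

$$\Lambda_n(C^{(n)},\mathbb B)(u)=\Lambda_n(C^\circ,\mathbb B)(u)+\sqrt nP_n(u-\bar{\mathbb B}(u)/\sqrt n)-\sqrt nP_n(u).$$

Choosing the centre $b=-\sqrt nP_n$ and using (3.2), we get

$$\limsup\rho_n(C^{(n)})\le\rho(C^\circ)+\frac1{8\lambda}.$$

Next take $s=1/2$, and let $u_1$ run through one period of the sine near any point $t$. This shows that the uniform norm of the last two terms together has lower limit at least $\sup_t|\sin(\lambda\mathbb B^1(t)/2)|/(4\lambda)$. By Fatou's lemma,

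$$\liminf\mathcal R_n(C_n,C^{(n)})\ge\frac{\mathbb P(\lambda\|B\|_\infty\ge\pi)}{4\lambda}-\rho(C^\circ).$$

Again choose $\lambda$ large and then $k$ large. In both cases, Theorem 2 replaces $\rho_n$ by the risk of $\widehat C_n$. $\square$

## 4. Efficiency of smoothed empirical copulas

In this section $p=2$ and $\ell(x)=x^2$. We shall see that smoothing alone then attains the bound. Consider

$$\widetilde C_n(u)=\int C_n(u+v/\sqrt n)\,d\mu_{n,u}(v),\tag{4.1}$$

where $\mu_{n,u}$ is a nonrandom probability kernel from $I$ to $\mathbb R^d$. We assume that, for the Wasserstein distance $W_1$,

$$\sup_uW_1(\mu_{n,u},\mu_u)\to0,\quad\text{where }u\mapsto\mu_u\text{ is continuous.}\tag{4.2}$$

Put

$$\beta_n^\mu[C](u)=\int\Delta_nC(u,v)\,d\mu_u(v),\qquad\gamma_u=\bigotimes_j\mathcal N(0,u_j(1-u_j)).$$

**Lemma 10.** *If two $W_1$-continuous families $\mu_u$ and $\nu_u$ have the same univariate margins, then $\sup_C\|\beta_n^\mu[C]-\beta_n^\nu[C]\|_2\to0$.*

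*Proof.* Let $v^{[j]}$ be the vector $v$ with all coordinates but the $j$-th set to zero. It suffices to bound the integrals of

$$\Delta_nC(u,v)-\sum_j\Delta_nC(u,v^{[j]}).$$

This difference is at most $2d|v|$ in absolute value. By uniform integrability, we may therefore restrict attention to $|v|\le A$.

Write the difference as $\sqrt n$ times the expectation of a combination of indicators of $U\sim C$. This combination is bounded by $d+1$. It vanishes unless $|U_j-u_j|\le A/\sqrt n$ for at least two indices $j$. So the difference is bounded by

$$(d+1)\sqrt n\sum_{i<j}\mathbb P\big(|U_i-u_i|\vee|U_j-u_j|\le A/\sqrt n\big).$$

This function of $u$ is $O(A)$, and by Fubini's theorem its integral is $O(A^2/\sqrt n)$. Its $L^2$ norm thus tends to zero, uniformly in $C$. $\square$

**Theorem 11.** *Under (4.2), uniformly in $C$,*

$$\mathcal R_n(\widetilde C_n,C)=\rho_n(C)+\|\beta_n^\mu[C]-\beta_n^\gamma[C]\|_2^2+o(1).$$

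*The estimator $\widetilde C_n$ is uniformly efficient if and only if the $j$-th margin of $\mu_u$ is $\mathcal N(0,u_j(1-u_j))$ for all $u$ and $j$.*

*Proof.* Let $C\to C^\circ$. By (4.2), $\sqrt n(\widetilde C_n-C)=Z_n+\beta_n^\mu[C_n]+o(1)$, and the middle term is uniformly bounded. On the event $\varepsilon(H_n)\le n^{-1/10}$, Lemma 3(i), Lemma 3(iii) and the uniform continuity of $\mu_u$ give

$$\sqrt n(\widetilde C_n-C)\circ\tau_{H_n}=-\Lambda_n(C,-\alpha_n)+\beta_n^\mu[C]+o(1).$$

By (2.3), (E3) and Lemma 5,

$$\mathcal R_n(\widetilde C_n,C)=\phi_n(\beta_n^\mu[C])+o(1)=\rho_n(C)+\|\mathbb E\Lambda_n(C,\mathbb B)-\beta_n^\mu[C]\|_2^2+o(1).$$

Now $\mathbb E\Lambda_n(C,\mathbb B)=\beta_n^\nu[C]$, where $\nu_u$ is the law of $-\bar{\mathbb B}(u)$. This law has the same margins as $\gamma_u$. Lemma 10 gives the formula, and also the sufficiency of the condition.

For necessity, fix $i\ne j$ and $\lambda>0$, and choose integers $k_n$ with $2\pi k_n/\sqrt n\to\lambda$. Let $C$ have density $1+(1-2u_i)\cos(2\pi k_nu_j)$. Then

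$$C(u)=\Pi(u)+g(u)\frac{\sin(2\pi k_nu_j)}{2\pi k_n},\qquad g(u)=(1-u_i)\prod_{l\ne j}u_l,$$

and the expansion (3.5) holds with $C^\circ=\Pi$ and coordinate $j$ in place of the first. Let $\hat\mu_{u,j}$ be the characteristic function of the $j$-th margin of $\mu_u$. The Riemann–Lebesgue lemma yields

$$\liminf_n\|\beta_n^\mu[C]-\beta_n^\gamma[C]\|_2^2\ge\frac1{2\lambda^2}\int_Ig(u)^2\,\big|\hat\mu_{u,j}(\lambda)-e^{-\lambda^2u_j(1-u_j)/2}\big|^2du.$$

Uniform efficiency forces this integral to vanish for every $\lambda$. Continuity in $u$ completes the proof. $\square$

The empirical copula corresponds to the limiting kernel $\mu_u$ concentrated at zero. So do the smoothers in Theorem 11 of FRW, taken with a nonnegative kernel, whose bandwidths satisfy $na_n^2\to0$. None of these is uniformly efficient, in any dimension. The efficient bandwidth lies exactly at the boundary excluded there.

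The *empirical beta copula* $C_n^\beta$ is the estimator (4.1) in which the coordinates of $nu+\sqrt n\,v$ are independent binomial variables with parameters $(n,u_j)$. It is itself a copula (Segers, Sibuya and Tsukahara, 2017). These authors found by simulation that it outperforms $C_n$, and proved that the two have the same limit at smooth copulas. Janssen, Swanepoel and Veraverbeke (2012) obtained second-order gains from Bernstein smoothing under smoothness assumptions. We obtain a first-order optimality property.

**Corollary 12.** *For integrated squared error, $C_n^\beta$ is uniformly efficient:*

$$\sup_C\Big|\,n\,\mathbb E_C\|C_n^\beta-C\|_2^2-n\int_I\operatorname{Var}_C C_n(u)\,du\,\Big|\to0.$$

*Every uniformly efficient sequence $T_n$ satisfies*

$$\sup_H\inf_{H'\in B_n(H)}n\,\mathbb E_{H'}\|T_n-C_n^\beta\|_2^2\to0.$$

*Proof.* The central limit theorem, applied along convergent sequences of points $u$, gives (4.2) with $\mu=\gamma$. So Theorem 11 applies.

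By the parallelogram law and Step 1 of the proof of Theorem 2, the risk of $(T_n+C_n^\beta)/2$ at any $H'\in B_n(H)$ is at most

$$\rho_n(C_H)-\tfrac n4\,\mathbb E_{H'}\|T_n-C_n^\beta\|_2^2+o(1).$$

By Theorem 2, its supremum over $B_n(H)$ is at least $\rho_n(C_H)-o(1)$. $\square$

## Appendix

Our proofs rest on the near invariance (2.3) of the norm. Evaluation at a point has no such invariance, and minimaxity can then fail. We take $d=2$ and $u_0=(1/2,1/2)$, so that $4C(u_0)-1$ is Blomqvist's coefficient.

**Theorem 13.** *We have*

$$\lim_{n\to\infty}\sup_C\,n\,\mathbb E_C\{C_n(u_0)-C(u_0)\}^2=\frac{3+4/\pi}{16}.$$

*For all sufficiently small $t>0$, the corresponding upper limit for the estimator $(1+t)C_n(u_0)-tC_n^\beta(u_0)$ is strictly smaller.*

*Proof.* Let $\Psi$ be the set of functions on $\mathbb R^2$ that vanish at 0 and are $\frac12$-Lipschitz in each coordinate. It is compact for locally uniform convergence. Let $C\to C^\circ$. Along a further subsequence,

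$$\Delta_nC(u_0,v)-(v_1+v_2)/2\to\psi(v)\quad\text{for some }\psi\in\Psi.$$

Put $V=-\bar{\mathbb B}(u_0)$, $W=\mathbb B(u_0)+(V_1+V_2)/2$ and $r=4C^\circ(u_0)-1$. The coordinates of $V$ have variance $1/4$ and correlation $r$. The variable $W$ is independent of $V$ and has variance $(1-r^2)/16$.

By (2.5) and (E1), the normalized errors of $C_n(u_0)$ and $C_n^\beta(u_0)$ converge jointly to $W+\psi(V)$ and $W+\psi(V)+\chi(V)$, where

$$\chi(x)=\int\psi(x+v)\,d\gamma_{u_0}(v)-\psi(x).$$

By (E2), the normalized risk of the combined estimator converges to

$$f_t(r,\psi)=\frac{1-r^2}{16}+\mathbb E\{\psi(V)-t\chi(V)\}^2.$$

This is a quadratic in $t$ whose coefficients are continuous on the compact set $[-1,1]\times\Psi$. Since $|\psi(v)|\le\psi_0(v):=(|v_1|+|v_2|)/2$,

$$16f_0(r,\psi)\le3-r^2+\frac4\pi\Big(\sqrt{1-r^2}+r\arcsin r\Big).$$

The right side is strictly decreasing in $|r|$, because $\arcsin r<\pi r/2$ on $(0,1)$. So $f_0$ has maximum $(3+4/\pi)/16$, attained only at $(0,\psi_0)$ and $(0,-\psi_0)$. The first pair is realized by the copula that is uniform on the cells $(1,1)$, $(2,3)$, $(3,2)$ and $(4,4)$ of the $4\times4$ grid. This proves the first claim.

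At both maximizers, Jensen's inequality gives $\mathbb E\,\psi(V)\chi(V)>0$. Hence the derivative of $f_t$ at $t=0$ is negative, and bounded away from zero, on a neighbourhood of these two points. Outside that neighbourhood, $f_0$ stays below its maximum by a fixed amount. Therefore $\max f_t<\max f_0$ for small $t>0$. $\square$
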